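\documentclass{article}

\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{mathtools,bm,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WCal}{\mathcal{W}}
\newcommand{\Reg}{{\rm Regret}}

\title{A Short Proof of the Regret Bounds for\\ Online Stochastic Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pun and Shames bounded the dynamic regret of online projected gradient descent on quasar-convex losses by the path variation of the minimizers and the variance of the gradient noise. In this work, we give a shorter proof of their theorem. We test the optimality condition of the projection at the \emph{next} minimizer, so that one inequality accounts for both the projection and the drift. A single summation then yields both parts of the theorem. The proof covers arbitrarily moving feasible sets, which the original statement allows but the original argument does not reach, and it lowers the coefficient of the path variation from $3R$ to the optimal $2R$. We also correct two slips in the printed statement and apply the same inequality to strongly quasar-convex losses.
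\end{abstract}

\section{Introduction}
When a model is fitted to a stream of data whose source drifts, the best parameter is a moving target. Online gradient descent follows this target with one noisy gradient step per round. Its performance is measured by dynamic regret, the total loss in excess of the round-by-round minimum.

For convex losses, Zinkevich \cite{Z03} bounds dynamic regret through the path variation $V_T$ of the comparators, by tracking the squared distance from the iterate to the comparator. Yang et al.\ \cite{YZJY16} obtain $\mathcal{O}(1+V_T)$ for smooth convex losses with exact gradients that vanish at the minimizers, and $\mathcal{O}(\sqrt{T(1+V_T)})$ for noisy gradients. For smooth strongly convex losses, \cite{MSJR16} derives $\mathcal{O}(1+V_T)$ from a contraction property, and \cite{CS20} gives a bound in terms of the squared increments of the path.

Quasar-convexity \cite{HMR18,HSS20} is a weaker condition that arises in the identification of linear systems and in generalized linear models \cite{WW23}. The main theorem of Pun and Shames \cite[Theorem~1]{PS24} gives bounds of both types in \cite{YZJY16} for quasar-convex losses, noisy gradients, and time-varying sets $\WCal_t$ of diameter at most $R$. Lara and Vega \cite{LV24} later treat delayed feedback on a fixed set.

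The proofs in \cite{PS24,LV24} follow the two-stage route familiar from the convex case. First, non-expansiveness of the projection controls the distance from the new iterate $\bm{w}_{t+1}$ to the old minimizer $\bm{w}_t^\star$. Second, the squared distance is re-centered at $\bm{w}_{t+1}^\star$, and the two remainder terms are estimated. Rounds beyond the horizon are appended to close the sum. The first stage needs $\bm{w}_t^\star\in\WCal_{t+1}$, which is not a hypothesis of \cite[Theorem~1]{PS24}.

Our contribution is a proof in which the distance $\|\bm{w}_{t+1}-\bm{w}_t^\star\|$ never appears. The optimality condition of the projection, tested at $\bm{w}_{t+1}^\star$, is \emph{linear} in the drift $\bm{w}_t^\star-\bm{w}_{t+1}^\star$. The drift therefore splits off as one inner product, and there is no square to re-center. The proof needs no non-expansiveness estimate, no extra round, and no relation between consecutive sets, and its two cases separate only in the last line. The tools are classical: the squared-distance bookkeeping is that of \cite{Z03}, and the absorption of the squared gradient into the regret is as in \cite{YZJY16,PS24}. The coefficient $2$ is known for convex losses on a fixed set \cite{YZJY16}; see Table~\ref{tab:comparison}.

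\begin{table}[t]
\centering
\begin{tabular}{cccc}
Work & Losses & Sets covered by the proof & Path term \\
\hline
\cite{YZJY16} & Convex & Fixed & $2RV_T$ \\
\cite{PS24} & Quasar-convex & Moving, with $\bm{w}_t^\star\in\WCal_{t+1}$ & $3RV_T$ \\
\cite{LV24} (without delay) & Quasar-convex & Fixed & $3RV_T$ \\
\hline
This work & Quasar-convex & Moving arbitrarily & $2RV_T$
\end{tabular}
\caption{The closest earlier analyses. Here $R$ is the bound each work uses for the distance between an iterate and a minimizer, and the path term is the quantity added to the squared initial distance.}
\label{tab:comparison}
\end{table}

\smallskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:qc} states and proves the main theorem. Section~\ref{sec:sqc} treats strongly quasar-convex losses, and Section~\ref{sec:conc} concludes. The appendix contains the examples mentioned in the remarks; the theorems do not depend on it.

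\smallskip
\noindent\textbf{Notation.} The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean inner product and norm, and ${\rm proj}_\WCal(\bm{y})$ is the point of a non-empty closed convex set $\WCal$ nearest to $\bm{y}$.

\section{Problem Statement and Preliminaries}\label{sec:prob}
For $t=1,\ldots,T$, let $f_t\colon\R^n\to\R$ be differentiable with a global minimizer $\bm{w}_t^\star$, and let $\WCal_t$ be a closed convex set containing $\bm{w}_t^\star$. Starting from a given $\bm{w}_1\in\WCal_1$, online projected gradient descent with step size $\alpha>0$ computes
\begin{equation}\label{eq:ogd}
\bm{w}_{t+1}={\rm proj}_{\WCal_{t+1}}\big(\bm{w}_t-\alpha(\nabla f_t(\bm{w}_t)+\bm{e}_t)\big),\qquad t=1,\ldots,T-1.
\end{equation}
As in \cite{PS24}, where each gradient estimate is built from fresh samples, the error is unbiased at the current iterate and has bounded variance:
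\begin{equation}\label{eq:noise}
\EE[\bm{e}_t\mid\bm{w}_t]=\bm{0},\qquad \EE\|\bm{e}_t\|^2\le\delta_t^2.
\end{equation}
We abbreviate the tracking error, the gradient, the optimality gap, and the drift by
\[
\bm{d}_t=\bm{w}_t-\bm{w}_t^\star,\qquad \bm{g}_t=\nabla f_t(\bm{w}_t),\qquad r_t=f_t(\bm{w}_t)-f_t(\bm{w}_t^\star),\qquad \bm{u}_t=\bm{w}_t^\star-\bm{w}_{t+1}^\star.
\]
The dynamic regret, the cumulative path variation, and the cumulative gradient variance are
\[
\Reg(T)=\sum_{t=1}^T\EE[r_t],\qquad V_T=\sum_{t=1}^{T-1}\|\bm{u}_t\|,\qquad E_T^2=\sum_{t=1}^{T-1}\delta_t^2.
\]
In the next two definitions, $f\colon\R^n\to\R$ is differentiable with a global minimizer $\bm{w}^\star$.

\begin{definition}[Quasar-Convexity \cite{HSS20}]
Let $\rho\in(0,1]$ and $\mu>0$. We call $f$ $(\rho,\mu)$-strongly quasar-convex with respect to $\bm{w}^\star$ if
\[
\langle\nabla f(\bm{w}),\bm{w}-\bm{w}^\star\rangle\ge\rho\big(f(\bm{w})-f(\bm{w}^\star)\big)+\frac{\rho\mu}{2}\|\bm{w}-\bm{w}^\star\|^2\quad\text{for all }\bm{w}\in\R^n,
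\]
and $\rho$-quasar-convex with respect to $\bm{w}^\star$ if this holds with $\mu=0$.
\end{definition}

\begin{definition}[Weak Smoothness \cite{HMR18}]
Let $\Gamma>0$. We call $f$ $\Gamma$-weakly smooth if $\|\nabla f(\bm{w})\|^2\le\Gamma(f(\bm{w})-f(\bm{w}^\star))$ for all $\bm{w}\in\R^n$.
\end{definition}

The only property of $\bm{p}={\rm proj}_\WCal(\bm{y})$ that we need is its first-order optimality condition,
\begin{equation}\label{eq:opt}
\|\bm{p}-\bm{v}\|^2\le\langle\bm{p}-\bm{v},\bm{y}-\bm{v}\rangle\quad\text{for all }\bm{v}\in\WCal.
\end{equation}
It says that $s\mapsto\|\bm{p}+s(\bm{v}-\bm{p})-\bm{y}\|^2$, whose minimum over $[0,1]$ is at $s=0$, has a non-negative derivative there.

\section{Online Quasar-Convex Optimization}\label{sec:qc}
We now state the theorem of Pun and Shames, with the improved coefficient.

\begin{theorem}[Regret Bounds for Quasar-Convex Losses]\label{thm:qc}
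For every $t$, let $f_t$ be $\rho$-quasar-convex with respect to $\bm{w}_t^\star$, and let ${\rm diam}(\WCal_t)\le R$. The iterates \eqref{eq:ogd} satisfy the following bounds.
\begin{itemize}
\item[(i)] If every $f_t$ is $\Gamma$-weakly smooth and $0<\alpha<2\rho/\Gamma$, then
\[
\Reg(T)\le\frac{\|\bm{w}_1-\bm{w}_1^\star\|^2+2RV_T+\alpha^2E_T^2}{2\alpha\rho-\alpha^2\Gamma}.
\]
\item[(ii)] If $\|\nabla f_t\|\le M$ on $\WCal_t$ for every $t$, then for every $\alpha>0$,
\[
\Reg(T)\le\frac{\|\bm{w}_1-\bm{w}_1^\star\|^2+2RV_T+\alpha^2E_T^2+\alpha^2M^2T}{2\alpha\rho}.
\]
For $\alpha=c/\sqrt{T}$, the right-hand side equals
\[
\left(\frac{\|\bm{w}_1-\bm{w}_1^\star\|^2}{2c\rho}+\frac{cM^2}{2\rho}\right)\sqrt{T}+\frac{R}{\rho c}\sqrt{T}\,V_T+\frac{\alpha}{2\rho}E_T^2.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Relation to the Printed Statement]\label{rmk:printed}
The bounds in \cite[Theorem~1]{PS24} have $3R$ in place of $2R$. Part (ii) is printed there with $M$ in place of $M^2$, and for $\alpha<c/\sqrt{T}$, although its proof takes $\alpha=c/\sqrt{T}$. The statement is false unless both slips are corrected; see Appendix~\ref{app:ex}.
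\end{remark}

\begin{remark}[Moving Sets and Sharpness]\label{rmk:sharp}
Consecutive sets may be disjoint, in which case the projection estimate used in \cite{PS24} can fail. Moreover, the factor $2$ in $2RV_T$ cannot be replaced by a smaller constant in either part. Both claims are verified in Appendix~\ref{app:ex}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:qc}]
The sets $\WCal_t$ are compact, so $\bm{d}_t$, $r_t$ and $\bm{g}_t$ are bounded in both cases and all expectations below are finite.

Fix $t<T$ and put $\bm{z}_t=\bm{d}_t-\alpha\bm{g}_t-\alpha\bm{e}_t$. The point projected in \eqref{eq:ogd} is $\bm{w}_{t+1}^\star+\bm{z}_t+\bm{u}_t$. Hence \eqref{eq:opt} with $\bm{v}=\bm{w}_{t+1}^\star$ gives
\begin{equation}\label{eq:key}
\|\bm{d}_{t+1}\|^2\le\langle\bm{d}_{t+1},\bm{z}_t+\bm{u}_t\rangle\le\tfrac12\|\bm{d}_{t+1}\|^2+\tfrac12\|\bm{z}_t\|^2+\langle\bm{d}_{t+1},\bm{u}_t\rangle,
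\end{equation}
so that $\|\bm{d}_{t+1}\|^2\le\|\bm{z}_t\|^2+2\langle\bm{d}_{t+1},\bm{u}_t\rangle$. By \eqref{eq:noise}, $\EE\|\bm{z}_t\|^2\le\EE\|\bm{d}_t-\alpha\bm{g}_t\|^2+\alpha^2\delta_t^2$. Taking expectations, summing over $t<T$, and using $\|\bm{d}_T-\alpha\bm{g}_T\|^2\ge0$, we obtain
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\EE\big[\|\bm{d}_t\|^2-\|\bm{d}_t-\alpha\bm{g}_t\|^2\big]\le\|\bm{d}_1\|^2+2\sum_{t=1}^{T-1}\EE\langle\bm{d}_{t+1},\bm{u}_t\rangle+\alpha^2E_T^2.
\end{equation}
On the right, the middle term is at most $2RV_T$ because $\|\bm{d}_{t+1}\|\le R$. On the left, the bracket equals $2\alpha\langle\bm{g}_t,\bm{d}_t\rangle-\alpha^2\|\bm{g}_t\|^2$, which is at least $2\alpha\rho r_t-\alpha^2\|\bm{g}_t\|^2$ by quasar-convexity. Now $\|\bm{g}_t\|^2\le\Gamma r_t$ gives (i), and $\|\bm{g}_t\|^2\le M^2$ gives (ii).
\end{proof}

\section{Online Strongly Quasar-Convex Optimization}\label{sec:sqc}
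Inequality \eqref{eq:sum} holds whenever $\bm{d}_t$ and $\bm{g}_t$ are square integrable, whatever the size of the sets. Under strong quasar-convexity, its left-hand side can absorb the drift term. We may therefore allow unbounded sets, including the unprojected method $\WCal_t=\R^n$.

\begin{theorem}[Regret Bounds for Strongly Quasar-Convex Losses]\label{thm:sqc}
For every $t$, let $f_t$ be $\Gamma$-weakly smooth and $(\rho,\mu)$-strongly quasar-convex with respect to $\bm{w}_t^\star$. Let $0<\alpha<2\rho/\Gamma$, and set $\kappa=2\alpha\rho-\alpha^2\Gamma$ and $\gamma=1-\alpha\rho\mu-\kappa\rho^2\mu^2/(4\Gamma)$. Then $0\le\gamma<1$, and the iterates \eqref{eq:ogd} satisfy the following bounds.
\begin{itemize}
\item[(i)] With no further assumption,
\[
\Reg(T)\le\frac1\kappa\left(\|\bm{w}_1-\bm{w}_1^\star\|^2+\frac{1}{\alpha\rho\mu}\sum_{t=1}^{T-1}\|\bm{w}_t^\star-\bm{w}_{t+1}^\star\|^2+\alpha^2E_T^2\right).
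\]
\item[(ii)] If each $f_t$ is $M$-Lipschitz on a set that contains $\bm{w}_t^\star$ and, almost surely, $\bm{w}_t$, then
\[
\Reg(T)\le\frac{M}{1-\sqrt\gamma}\left(\|\bm{w}_1-\bm{w}_1^\star\|+V_T+\alpha\sum_{t=1}^{T-1}\delta_t\right).
\]
\end{itemize}
\end{theorem}

\begin{remark}[The Lipschitz Assumption]\label{rmk:lip}
Part (ii) is a corrected form of \cite[Theorem~2]{PS24}, with the same order of regret. A strongly quasar-convex function has unbounded gradient, so Lipschitz continuity can only be assumed on part of $\R^n$. Under that reading, the constants printed in \cite{PS24} are too small; see Appendix~\ref{app:ex}.
\end{remark}

Part (i) uses Young's inequality as \cite{CS20} does for strongly convex losses. Part (ii) is the contraction argument of \cite{MSJR16,PS24}.

\begin{proof}[Proof of Theorem~\ref{thm:sqc}]
The two hypotheses on $f_t$ give
\begin{equation}\label{eq:strong}
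\|\bm{d}_t\|^2-\|\bm{d}_t-\alpha\bm{g}_t\|^2\ge\kappa r_t+\alpha\rho\mu\|\bm{d}_t\|^2\ge(1-\gamma)\|\bm{d}_t\|^2,
\end{equation}
where the second step uses $\frac{\rho\mu}{2}\|\bm{d}_t\|^2\le\langle\bm{g}_t,\bm{d}_t\rangle\le\sqrt{\Gamma r_t}\,\|\bm{d}_t\|$. This computation is valid with any point of $\R^n$ in place of $\bm{w}_t$, so $\gamma\ge0$. Also $\gamma<1$, since $\kappa>0$. The first inequality in \eqref{eq:key} and the Cauchy--Schwarz inequality now yield
\begin{equation}\label{eq:contr}
\|\bm{d}_{t+1}\|\le\|\bm{z}_t+\bm{u}_t\|\le\sqrt\gamma\,\|\bm{d}_t\|+\alpha\|\bm{e}_t\|+\|\bm{u}_t\|.
\end{equation}
By induction, every $\bm{d}_t$ is square integrable. So is $\bm{g}_t$, because \eqref{eq:strong} implies $\alpha\|\bm{g}_t\|\le2\|\bm{d}_t\|$.

For (i), bound the left-hand side of \eqref{eq:sum} by the first inequality in \eqref{eq:strong}, and the right-hand side by
\[
2\langle\bm{d}_{t+1},\bm{u}_t\rangle\le\alpha\rho\mu\|\bm{d}_{t+1}\|^2+\frac{\|\bm{u}_t\|^2}{\alpha\rho\mu}.
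\]
The terms $\alpha\rho\mu\,\EE\|\bm{d}_t\|^2$ with $t\ge2$ cancel, and the one with $t=1$ can be dropped from the left.

For (ii), let $S=\sum_{t=1}^T\EE\|\bm{d}_t\|$. Summing \eqref{eq:contr} in expectation and using $\EE\|\bm{e}_t\|\le\delta_t$ gives $S\le\|\bm{d}_1\|+\sqrt\gamma\,S+V_T+\alpha\sum_{t<T}\delta_t$. The claim follows from $\Reg(T)\le MS$.
\end{proof}

\section{Conclusion}\label{sec:conc}
We derived the regret bounds of Pun and Shames for quasar-convex losses from the optimality condition of the projection at the next minimizer. This choice removes the re-centering stage of the earlier proofs, applies to arbitrarily moving sets, and gives the optimal coefficient of the path variation. The summed inequality also yields a bound for strongly quasar-convex losses that requires neither bounded sets nor Lipschitz continuity. It would be interesting to see whether the same choice shortens the analysis of delayed feedback in \cite{LV24}.

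\appendix

\section{Proofs of the Remarks}\label{app:ex}
All examples have $n=1$, convex losses with $\rho=1$, and exact gradients. We take $\delta_t=0$; every violation is strict and so persists for sufficiently small $\delta_t>0$.

\medskip
\noindent\textit{Proof of Remark~\ref{rmk:printed}.}~~Let $f_t(w)=4w^2$, $\WCal_t=[-1,1]$ and $w_1=1$, so that $M=8$ and $V_T=0$. Take $c=1$.

For $T=16$ and $\alpha=c/\sqrt T=\frac14$, the iterates alternate between $1$ and $-1$, and the regret is $64$. The bound with $M$ in place of $M^2$ equals $(\frac12+4)\cdot4=18$.

For $T=100$ and $\alpha\to0$, the regret tends to $400$. The bound in terms of $c$, even with $M^2$, equals $(\frac12+32)\cdot10=325$. It therefore cannot hold for all $\alpha<c/\sqrt T$.
\hfill$\square$

\medskip
\noindent\textit{Proof of Remark~\ref{rmk:sharp}.}~~Let $f_t(w)=\frac12(w-3t)^2$, $\WCal_t=[3t-1,3t+1]$ and $w_1=3$. Then $w_2=5$, and
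\[
|w_2-w_1^\star|=2>0=|w_1-\alpha f_1'(w_1)-w_1^\star|.
\]
Thus the projection increases the distance to the old minimizer.

For sharpness, take $R=1$, $0<\epsilon<1$ and $\alpha=\epsilon^2$. Let $h(s)=s^2/(2\epsilon)$ for $|s|\le\epsilon$ and $h(s)=|s|-\epsilon/2$ otherwise. Put
\[
w_t^\star=-\alpha t,\qquad f_t(w)=h(w-w_t^\star),\qquad \WCal_t=[w_t^\star,w_t^\star+1],\qquad w_1=w_1^\star+1.
\]
The hypotheses of both parts of Theorem~\ref{thm:qc} hold, with $\Gamma=2/\epsilon$ and $M=1$. By induction $w_t=w_t^\star+1$, so $\Reg(T)=T(1-\epsilon/2)$, while $V_T=\alpha(T-1)$. Suppose that (i) or (ii) holds with $CRV_T$ in place of $2RV_T$. Dividing by $T$ and letting $T\to\infty$ gives, respectively,
\[
1-\frac\epsilon2\le\frac{C}{2(1-\epsilon)}\qquad\text{or}\qquad 1-\frac\epsilon2\le\frac{C+\epsilon^2}{2}.
\]
Letting $\epsilon\to0$ shows that $C\ge2$ in either case.
\hfill$\square$

\medskip
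\noindent\textit{Proof of Remark~\ref{rmk:lip}.}~~Strong quasar-convexity and the Cauchy--Schwarz inequality give $\|\nabla f(\bm{w})\|\ge\frac{\rho\mu}{2}\|\bm{w}-\bm{w}^\star\|$, so the gradient is unbounded. The bound printed in \cite[Theorem~2]{PS24} is
\[
\frac{M}{1-\gamma}\|\bm{w}_1-\bm{w}_1^\star\|+\frac{\gamma M}{1-\gamma}V_T+\alpha\sum_{t=1}^{T-1}\delta_t.
\]
Take $T=2$, $\WCal_t=\R$, $f_1(w)=\frac12w^2$, $f_2(w)=\frac12(w-1)^2$ and $w_1=0$. Then $\mu=1$, $\Gamma=2$ and $w_2=0$. Both losses are $1$-Lipschitz on $[0,1]$, which contains the iterates and the minimizers. The step size condition of that theorem reduces to $\alpha<1$. For $\alpha=\frac34$ we have $\gamma=\frac{13}{64}$, so the printed bound is $\frac{13}{51}$, whereas the regret is $\frac12$.
\hfill$\square$

\end{document}
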